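# Best-Arm Identification with a Proxy of Unknown Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cheap proxy score can shorten best-arm identification. When reward and proxy are jointly Gaussian with correlation $\rho$, Ma et al. (2026) reduce the cost of an arm with gap $\Delta$ to about $(1-\rho^2)/\Delta^2$ pulls. Offline queries, however, reveal only the marginal law of a proxy and say nothing about how it is coupled with the reward. We ask what a proxy is worth when rewards remain Gaussian but the coupling is arbitrary. The answer is a *transformed residual variance* $V(\Delta)$, obtained by transforming the reward as well as the proxy. We propose `TRACE` (TRAnsformed Control-variate Elimination), which is $\delta$-PAC under every coupling and attains the phase-elimination bound with $V(\Delta)$ in place of $1-\rho^2$. It needs no smoothness assumption and pays no additive calibration cost. A lower bound matches it on every instance with monotone dependence, up to constants and the usual $\log K$ and $\log\log(1/\Delta)$ terms. A proxy can therefore change the exponent of the problem: every exponent between $\Delta^{-1}$ and $\Delta^{-2}$ occurs. One proxy bit can attain $\Delta^{-1}$, and no proxy does better.

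**Key words:** best-arm identification, generative model, control variates, copula, isotonic regression

## 1. Introduction

In best-arm identification (BAI), a decision maker pays for noisy rewards until the best of $K$ alternatives can be named with confidence $1-\delta$. A predictive model can often score each sampled unit at almost no cost. Ma et al. (2026) use this score as a control variate. Their algorithm `PROBE` assumes that reward and score are jointly Gaussian, and it multiplies the leading cost of each arm by $1-\rho^2$. Common proxies fall outside this model even when the rewards are Gaussian.

- **Ordinal Judges:** A language model reports a grade from 0 to 3, or a single bit. Suppose the bit correctly tells whether the reward is above its mean. No function of this bit removes more than a fraction $2/\pi$ of the reward variance.

- **Scores Reliable at the Top:** A model recognizes exceptional outcomes accurately, while its scores for ordinary outcomes are mostly noise. The correlation averages over both regions.

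Measured by residual variance, these proxies save only a constant factor. Yet the bit in the first example reveals on which side of each observed reward the mean lies, so $n$ pulls locate the mean to within order $1/n$. Exploiting such structure is hard because the learner does not know that it is present. The dependence is an infinite-dimensional unknown that must be learned from costly pulls, and rare proxy failures can hide a shift in the mean. This paper determines how much of the gain a learner can safely obtain.

### 1.1. Main Contribution

- In Section 2, we drop joint Gaussianity and define $V(\Delta)$. As $\Delta\to0$, the speedup $1/V(\Delta)$ of a monotone arm tends to the sum of the autocovariances of a Gibbs sampler. The factor $1/(1-\rho^2)$ is the Gaussian value of this sum.

- In Section 3, we design `TRACE`. It fits monotone transformations of the reward and the proxy, certifies their residual on fresh data, and inverts the result into a confidence interval.

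- In Section 4, we prove nearly matching upper and lower bounds of order $\sum_i V_i(\Delta_i)\Delta_i^{-2}\log(1/\delta)$ under monotone dependence. Both hold at finite gaps and finite $\delta$. We show that no algorithm matches the lower bound on all couplings. We also show that `PROBE` can fail with probability near one when only the marginals are Gaussian.

- In Section 5, we evaluate the complexity of the two proxies above. They realize every exponent between $\Delta^{-1}$ and $\Delta^{-2}$.

### 1.2. Related Work

**Identification with side observations.** We use phase elimination (Even-Dar et al. 2006, Karnin et al. 2013), and we take from Ma et al. (2026) the idea of certifying a residual directly. Kato and Ariu (2021) obtain optimality as $\delta\to0$ for two jointly Gaussian arms with known covariance, and for finite contexts with parametric conditional rewards. Shahverdikondori et al. (2025) treat finite post-action contexts. Verma and Hanawal (2021) and Ji et al. (2025) study regret with control variates. These works specify the conditional reward law or measure the gain by a residual variance. We leave the conditional law free, and our bound can be smaller by a power of the gap. Lu et al. (2021) find a related $1/\Delta$ term for bounded rewards without proxies.

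**Inference with known marginals.** Efficiency bounds under known or parametric marginals appear in Bickel et al. (1991) and Medovikov et al. (2024). The latter prove root-$n$ asymptotics for smooth copula densities with finite information, and Proposition 1(c) is the counterpart of their bound. Our main results are nonasymptotic and also cover infinite information. Transforming both variables comes from Breiman and Friedman (1985). Van der Laan and van der Laan (2026) calibrate the proxy alone by isotonic regression.

**Bagging.** Bagging removes logarithmic factors in classification (Larsen 2023; see also Aden-Ali et al. 2024). Our fitting step follows the leave-one-out approach of Montasser (2026) and Hanneke and Shaeiri (2026), and the latter use the same random half-samples. The estimate we need has the form of an optimistic rate (Srebro et al. 2010), and we prove it in the appendix.

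## 2. Problem Formulation

We first describe the model and then define the quantity that replaces $1-\rho^2$. Throughout, $\phi$ and $\Phi$ are the standard normal density and distribution function.

### 2.1. BAI with an Arbitrary Coupling

Each pull of arm $i\in[K]$ returns an independent pair $(X,Y)\sim P_i$ with

$$X\sim\mathcal N(p_i,1),\qquad Y\sim\nu_i. \tag{1}$$

The law $\nu_i$ on $\mathbb R$ is known and may have atoms. The mean $p_i\in(0,1)$ and the coupling are unknown. The best arm $i^*$ is unique. We write $\Delta_i=p_{i^*}-p_i$ for $i\ne i^*$ and $\Delta_{i^*}=\min_{i\ne i^*}\Delta_i$.

An algorithm is **$\delta$-PAC** if it stops and returns $i^*$ with probability at least $1-\delta$ on every instance satisfying (1). Its number of pulls is $T$.

**Remark 1 (What is known).** Model (1) contains the model of Ma et al. (2026), where $\nu_i=\mathcal N(m_i,1)$ with $m_i$ known. The offline queries that determine the proxy mean also determine its distribution function. The Gaussian reward marginal is a real assumption: we can transform the reward because the shape of its law is known.

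Call an arm **monotone** if, possibly after replacing $Y$ by $-Y$, both $\mathbb E[h(Y)\mid X]$ and $\mathbb E[h(X)\mid Y]$ have nondecreasing versions for every bounded nondecreasing $h$. This is positive regression dependence in both directions (Lehmann 1966). It covers Gaussian pairs and every monotone function of the reward plus independent log-concave noise. We use it only to compare the upper and lower bounds.

### 2.2. The Transformed Residual Variance

Fix an arm, omit its index, and let $Z=X-p$. A *pair of range $B$* consists of Borel functions $f,g:\mathbb R\to[0,B]$. It is *monotone* if $f$ is nondecreasing and $g$ is nondecreasing or nonincreasing. Its residual and slope are

$$R(f,g)=\mathbb E\big[(f(X)-g(Y))^2\big],\qquad S(f)=\mathbb E[Zf(X)].$$

The slope is the derivative of $\mathbb Ef(X)$ with respect to $p$. For a pair of unit slope, Bernstein's inequality suggests that a shift of size $\Delta$ can be detected with about $(R+\Delta B)/\Delta^2$ pulls. We therefore define

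$$V(\Delta)=\inf\big\{R(f,g)+\Delta B:\ B>0,\ (f,g)\text{ monotone of range }B,\ S(f)\ge1\big\}. \tag{2}$$

Let $\underline V(\Delta)$ be the same infimum over all pairs, monotone or not. Both functions are nondecreasing in $\Delta$, and both become nonincreasing after division by $\Delta$.

**Proposition 1.** *Let $0<\Delta\le1$.*

*(a) For every coupling, $\sqrt{2\pi}\,\Delta\le\underline V(\Delta)\le V(\Delta)\le\pi/2+\sqrt{2\pi}\,\Delta$.*

*(b) If $X$ and $Y$ have correlation $\rho$, then $V(\Delta)\le1.1(1-\rho^2)+4.2\Delta$. If they are jointly Gaussian, then also $\underline V(\Delta)\ge1-\rho^2+\sqrt{2\pi}\,\Delta$.*

*(c) Let $X_0,X_1,\dots$ be the stationary Gibbs sampler that draws a proxy given the current reward and then a new reward given that proxy. With $1/\infty=0$,*

$$\lim_{\Delta\downarrow0}\underline V(\Delta)=\Big(\sum_{k\ge0}\operatorname{Cov}(X_0,X_k)\Big)^{-1}.$$

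*(d) If the arm is monotone, then $V=\underline V$.*

By part (b), the Gaussian coupling has the largest $V$ among all couplings with a given correlation, up to a factor $1.7$.

## 3. `TRACE`: Transformed Control-Variate Elimination

The algorithm maintains an interval for each mean and halves the bound on its length in every round. To do so, it learns a pair that attains (2) up to a constant factor.

### 3.1. Isotonic Preliminaries

For bounded nondecreasing $f$, the learner can compute

$$\psi_f(\theta)=\int f(x)\phi(x-\theta)\,dx,\qquad \psi_f'(\theta)=\int\phi(x-\theta)\,df(x).$$

Under every coupling,

$$\mathbb E[f(X)-g(Y)]=\psi_f(p)-\int g\,d\nu. \tag{3}$$

For a closed interval $J\subseteq[0,1]$, let $w_J(x)=\min_{\theta\in J}\phi(x-\theta)$. Define $\mathcal F(J,B)$ as the set of monotone pairs of range $B$ with $\int w_J\,df\ge1$. Every such pair has $\psi_f'\ge1$ on $J$. The set is nonempty for $B\ge8$, because a jump of size $B$ at an endpoint of $J$ gives $\int w_J\,df\ge B\phi(1)>1$.

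A *least-squares fit* minimizes $\sum_l(f(X_l)-g(Y_l))^2$ over $\mathcal F(J,B)$, with a fixed measurable rule for ties. For each direction of $g$, this is a convex quadratic program on a compact set. Indeed, sort the rewards as $x_1<\dots<x_m$ and put $x_0=-\infty$, $x_{m+1}=\infty$. Values $0=f_0\le f_1\le\dots\le f_{m+1}=B$ extend to a feasible $f$ exactly when

$$\sum_{j=0}^m(f_{j+1}-f_j)\max_{x_j\le x\le x_{j+1}}w_J(x)\ge1.$$

The *bagged fit* on $n$ observations averages $n$ least-squares fits. Each uses its own random subsample, which retains every observation independently with probability $1/2$. The average has range $B$, and its first component is nondecreasing with $\int w_J\,df\ge1$.

### 3.2. The `TRACE` Algorithm

**Algorithm 1: `TRACE`**

**Input:** $\delta$, $K$, $\nu_1,\dots,\nu_K$.

**Initialization:** All arms are active, and $J_{i,0}=[0,1]$.

For $r=1,2,\dots$, while more than one arm is active:

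1. Set $\varepsilon_r=2^{-r}$ and $\ell_r=\lceil\log(20Kr^3/\delta)\rceil$.
2. For each active arm $i$, try $B=8,16,\dots,2^{r+9}$ in order:
   - **Fit.** Draw $\ell_r$ fresh batches of $144B/\varepsilon_r$ pulls each. On batch $k$, compute the bagged fit $(f_k,g_k)$ over $\mathcal F(J_{i,r-1},B)$.
   - **Certify.** Draw $800\ell_rB/\varepsilon_r$ fresh pulls. Let $\hat D_k$ and $\hat R_k$ be the averages of $f_k(X)-g_k(Y)$ and of its square on these pulls.
   - **Invert.** If $\hat R_k\le24\varepsilon_rB$ for some $k$, accept the first such $k$, leave the loop over $B$, and set
   $$J_{i,r}=\Big\{\theta\in J_{i,r-1}:\ \Big|\psi_{f_k}(\theta)-\int g_k\,d\nu_i-\hat D_k\Big|\le\varepsilon_r/2\Big\}.$$
3. If some active arm has no accepted fit or has an empty interval, stop and return any arm.
4. Eliminate every arm whose interval lies strictly to the left of another active arm's interval.

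Return the remaining arm.

**Remark 2 (Key design choices).** Three choices drive the analysis.

**Slope as a constraint.** The slope depends only on the reward marginal, so it can be enforced without knowing the coupling. Consequently $J_{i,r}$ always has length at most $\varepsilon_r$.

**Certification on fresh data.** Correctness rests on (3) and on boundedness. A poor fit costs pulls but does not invalidate an interval.

**Doubling the range.** The search ends by the time $B$ reaches order $V(\varepsilon_r)/\varepsilon_r$. Fitting and certification have the same order of cost at every $B$, so learning the transformations costs only a constant factor.

## 4. Sample Complexity

### 4.1. $\delta$-PAC Analysis

**Theorem 1.** *There is a universal constant $C$ with the following property. For every $\delta\in(0,1)$ and every instance (1), with probability at least $1-\delta$, `TRACE` returns $i^*$ and*

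$$T\le C\sum_{i=1}^K\frac{V_i(\Delta_i)}{\Delta_i^2}\log\Big(\frac K\delta\log_2\frac4{\Delta_i}\Big). \tag{4}$$

*Proof Sketch.* Once $B\ge128V(\varepsilon_r)/\varepsilon_r$, the class $\mathcal F(J,B)$ contains a pair with residual at most $\varepsilon_rB$. A bagged fit attains this order with constant probability, and the $\ell_r$ repetitions boost that probability. Every accepted fit yields a valid interval with high probability. Round $r$ therefore costs $O(\ell_rV(\varepsilon_r)/\varepsilon_r^2)$ pulls per arm, and these bounds grow geometrically until the arm is eliminated. Appendix A gives the full proof. ∎

For the $(\epsilon,\delta)$-PAC problem with $\epsilon\le1$, stop after the first round with $2\varepsilon_r<\epsilon$ and return any active arm. The same proof gives (4) with $\max\{\Delta_i,\epsilon\}$ in place of $\Delta_i$.

### 4.2. Lower Bound

**Theorem 2.** *Let $\delta\le1/20$. If a $\delta$-PAC algorithm satisfies $\Pr(T\le t)\ge1/2$ on an instance (1), then*

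$$t\ge\frac1{20}\sum_{i=1}^K\frac{\underline V_i(\Delta_i)}{\Delta_i^2}\log\frac1\delta .$$

*In particular, $\mathbb ET$ is at least half of the right side. For monotone arms, $\underline V_i=V_i$.*

*Proof Sketch.* We must move the reward marginal exactly to $\mathcal N(p\pm\Delta,1)$ while keeping the proxy marginal fixed. A clipped version of alternating conditional expectations produces a pair $(f,g)$. We tilt the coupling by $1+f(X)-g(Y)$ and then repair the marginals. The tilt and the repair correspond to the two terms in (2), and their total divergence is at most $4\Delta^2/\underline V(\Delta)$. Appendix B gives the full proof. ∎

Theorem 2 applies even to an algorithm designed for one particular instance, provided it stays correct on all others. `TRACE` thus competes with every such algorithm on every monotone instance. The next result shows that this requires some restriction on the dependence.

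**Proposition 2.** *Let $K=2$, let both proxy laws be uniform on $[0,1]$, and let $\delta\le1/20$ and $0<\Delta\le1/4$. Every $\delta$-PAC algorithm has an instance with gap $\Delta$ and $\underline V_1(\Delta)=\underline V_2(\Delta)=\sqrt{2\pi}\,\Delta$ on which $T>\log(1/\delta)/(20\Delta^2)$ with probability greater than $1/2$.*

### 4.3. Comparison with Benchmarks

The table gives the cost of one arm, omitting constants and logarithmic factors.

| Method | Couplings on which it is guaranteed correct | Cost |
|---|---|---|
| Rewards only | all | $1/\Delta^2$ |
| `PROBE` | Gaussian | $(1-\rho^2)/\Delta^2+1$ |
| `TRACE` | all | $V(\Delta)/\Delta^2\lesssim(1-\rho^2)/\Delta^2+1/\Delta$ |

Whenever $1-\rho^2\ge\Delta$, `TRACE` extends the order of the `PROBE` guarantee to every coupling. The remaining term $1/\Delta$ is necessary by Theorem 2 and Proposition 1(a). An algorithm that omits it can fail badly.

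**Proposition 3.** *Fix $\delta$ and the calibration parameter $\kappa\in(0,1]$ of `PROBE`. For every $\eta>0$, there is a two-armed instance with unit-variance Gaussian rewards and standard Gaussian proxies on which `PROBE` returns the wrong arm with probability at least $1-2\delta-\eta$.*

## 5. Worked Instances

We now return to the two proxies from the introduction.

### 5.1. One-Bit Instance

**Proposition 4.** *Let $Y$ be $\mathbf 1\{Z>0\}$, flipped independently with probability $\eta\in[0,1/2]$. Then*

$$2\eta+\sqrt{2\pi}\,\Delta\le\underline V(\Delta)\le V(\Delta)\le2\pi\eta+\sqrt{2\pi}\,\Delta.$$

The optimal cost is therefore of order $\eta/\Delta^2+1/\Delta$, and `TRACE` attains it without knowing $\eta$. By contrast, $\operatorname{Var}(X-g(Y))\ge1-2/\pi$ for every $g$, so the gain comes from transforming the reward. At $\eta=0$, one bit has the smallest $V$ of any proxy, the same as observing the noise $Z$ itself.

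### 5.2. Noise-Floor Instance

**Proposition 5.** *Let $Y=\max\{Z,\sigma Z'\}$, where $Z'$ is an independent standard normal and $0<\sigma^2<1/2$. As $\Delta\to0$, both $V(\Delta)/\Delta^2$ and $\underline V(\Delta)/\Delta^2$ equal*

$$\Delta^{-1/(1-\sigma^2)+o(1)}.$$

Here $\mathbb E\operatorname{Var}(X\mid Y)$ is a positive constant, so any bound based on the residual variance has order $\Delta^{-2}$. The true exponent ranges over all of $(1,2)$ as $\sigma$ varies.

## 6. Conclusion

For Gaussian rewards and a proxy of known law, the transformed residual variance determines the sample complexity of every monotone instance, up to the factors between Theorems 1 and 2. The speedup can be quadratic and can never be more. Our constants are large and unoptimized, and we have not evaluated `TRACE` numerically.

Two questions remain. The first is whether a promise that the dependence is monotone lowers the complexity, since our alternative couplings need not be monotone. The second is how to treat vector-valued proxies, which have no natural order.

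# Appendix

## A. Proof of Theorem 1

The theorem follows from a guarantee for one arm in one round.

**Lemma 1.** *Condition on a history in which arm $i$ begins round $r$ with $p_i\in J_{i,r-1}$. With probability at least $1-(r+9)e^{-\ell_r}$, a fit is accepted, $p_i\in J_{i,r}$, and the arm uses at most $5\cdot10^5\,\ell_rV_i(\varepsilon_r)/\varepsilon_r^2$ pulls in this round.*

Let the clean event be that this conclusion holds for every active arm in every round. A union bound over the first failure shows that its complement has probability at most

$$K\sum_{r\ge1}\frac{(r+9)\delta}{20Kr^3}\le\frac\delta2\sum_{r\ge1}r^{-2}<\delta.$$

We work on the clean event.

**Elimination correctness.** Each interval contains its mean and has length at most $\varepsilon_r$. Hence $i^*$ is never eliminated. Let $r_i=\min\{r:2\varepsilon_r<\Delta_i\}$. If a suboptimal arm $i$ is active in round $r=r_i$, then

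$$\max J_{i,r}\le p_i+\varepsilon_r<p_{i^*}-\varepsilon_r\le\min J_{i^*,r},$$

so it is eliminated. Thus every arm $i$, including $i^*$, is pulled only through round $r_i$.

**Sample complexity.** We have $\Delta_i/4\le\varepsilon_{r_i}\le\Delta_i$, and so $r_i\le\log_2(4/\Delta_i)$. Since $V_i(\varepsilon)/\varepsilon$ is nonincreasing and $V_i$ is nondecreasing,

$$\sum_{r\le r_i}\frac{V_i(\varepsilon_r)}{\varepsilon_r^2}\le\frac{V_i(\varepsilon_{r_i})}{\varepsilon_{r_i}}\sum_{r\le r_i}\frac1{\varepsilon_r}\le\frac{32V_i(\Delta_i)}{\Delta_i^2}.$$

Multiplying by $5\cdot10^5\,\ell_{r_i}$ and summing over arms proves (4). ∎

### A.1. Proof of Lemma 1

We omit the indices $i,r$ and write $J=J_{i,r-1}$. We use two lemmas, proved below.

**Lemma 2.** *Let $p\in J$, $|J|\le2\varepsilon\le1$ and $B\ge128V(\varepsilon)/\varepsilon$. Then $\mathcal F(J,B)$ contains a pair with $R\le\varepsilon B$.*

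**Lemma 3.** *If $\mathcal F(J,B)$ contains a pair with residual $R^\circ$, then the bagged fit $(\bar f,\bar g)$ on $n$ pulls satisfies*

$$\mathbb ER(\bar f,\bar g)\le\Big(\sqrt{R^\circ}+\frac{12B}{\sqrt n}\Big)^2+\frac{B^2}n.$$

**Validity.** Fix a level $B$ and condition on one fit, with residual $R$. Its certification batch gives $t=800\ell B/\varepsilon$ independent copies of $D=f(X)-g(Y)\in[-B,B]$.

If $R>48\varepsilon B$, the multiplicative Chernoff bound for $D^2/B^2$ gives

$$\Pr(\hat R\le24\varepsilon B)\le e^{-6t\varepsilon/B}\le e^{-2\ell}.$$

If $R\le48\varepsilon B$, Bernstein's inequality gives

$$\Pr\big(|\hat D-\mathbb ED|>\varepsilon/2\big)\le2\exp\Big(-\frac{t\varepsilon^2/4}{96\varepsilon B+2\varepsilon B/3}\Big)\le2e^{-2\ell}.$$

In both cases, by (3), the probability that this fit is accepted and its interval misses $p$ is at most $2e^{-2\ell}$. There are $r+7$ levels with $\ell$ fits each, and $2\ell\le e^\ell$. The total probability is therefore at most $(r+7)e^{-\ell}$.

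**Acceptance.** Let $B^*$ be the smallest power of two that is at least $128V(\varepsilon)/\varepsilon$. Proposition 1(a) gives $\varepsilon<V(\varepsilon)<3$, so $8\le B^*\le2^{r+9}$.

Suppose the loop reaches $B^*$. By Lemmas 2 and 3, each fit has expected residual at most $(4+1/144)\varepsilon B^*$. By Markov's inequality, its residual exceeds $12\varepsilon B^*$ with probability less than $1/e$. Hence some fit has $R\le12\varepsilon B^*$, except with probability $e^{-\ell}$. By the Chernoff bound, the first such fit fails certification with probability at most $e^{-4t\varepsilon/B^*}\le e^{-\ell}$.

Outside these events the loop ends by level $B^*\le256V(\varepsilon)/\varepsilon$. Level $B$ costs $944\ell B/\varepsilon$ pulls, so the total is at most $1888\ell B^*/\varepsilon\le5\cdot10^5\,\ell V(\varepsilon)/\varepsilon^2$. ∎

### A.2. Proof of Lemma 2

Since $0<V(\varepsilon)<3$, there is a monotone pair of some range $B_0$ with

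$$S(f)=1,\qquad R(f,g)+\varepsilon B_0\le\min\{2V(\varepsilon),3\}.$$

Put $b=2\varepsilon$. Because $S(f)=\psi_f'(p)$, the measure $\mu(dx)=\phi(x-p)\,df(x)$ is a probability measure. It satisfies

$$\int e^{(x-p)^2/2}\,d\mu\le\frac{B_0}{\sqrt{2\pi}}\le\frac eb.$$

Jensen's inequality then gives $\int|x-p|\,d\mu\le\sqrt{2\log(e/b)}$. Also $w_J(x)\ge\phi(x-p)e^{-b|x-p|-b^2/2}$. A second application of Jensen's inequality yields

$$\int w_J\,df\ge\exp\Big(-b\sqrt{2\log(e/b)}-\frac{b^2}2\Big)\ge e^{-\sqrt2-1/2}>\frac18,$$

where we used $b^2\log(e/b)\le1$ on $(0,1]$. The pair $(8f,8g)$ takes values at most $16V(\varepsilon)/\varepsilon\le B$, so it lies in $\mathcal F(J,B)$. Its residual is at most $128V(\varepsilon)\le\varepsilon B$. ∎

### A.3. Proof of Lemma 3

Let $(\tilde f,\tilde g)$ be the average of the least-squares fits over all $2^n$ subsamples. Given the data and a test point, $\bar f(X)-\bar g(Y)$ averages $n$ independent terms in $[-B,B]$ with mean $\tilde f(X)-\tilde g(Y)$. Therefore

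$$\mathbb ER(\bar f,\bar g)\le\mathbb ER(\tilde f,\tilde g)+B^2/n.$$

To bound $\mathbb ER(\tilde f,\tilde g)$, draw $n+1$ observations and condition on them. Let $I$ be a uniform random subset of $[n+1]$, and let $(f_I,g_I)$ be its least-squares fit. Define

$$d_j(I)=f_I(X_j)-g_I(Y_j),\qquad q_j=\mathbb E_I[d_j(I)\mid j\notin I].$$

Then $q_j$ is the error at observation $j$ of the complete average built from the other $n$ observations. Unconditionally, $\mathbb Eq_j^2=\mathbb ER(\tilde f,\tilde g)$.

The signs $\sigma_j=1-2\cdot\mathbf 1\{j\in I\}$ are independent and uniform, and $q$ does not depend on them. We have

$$\|q\|_2^2=2\,\mathbb E_I\sum_{j\notin I}q_jd_j(I)=2\,\mathbb E_I\sum_{j\in I}q_jd_j(I)+2\,\mathbb E_I\sum_j\sigma_jq_jd_j(I). \tag{5}$$

Let $d^\circ$ be the error vector of the comparison pair. Least squares gives $\sum_{j\in I}d_j(I)^2\le\sum_{j\in I}(d_j^\circ)^2$. By Cauchy–Schwarz, the first term on the right of (5) is at most

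$$2\,\big(\|q\|_2^2/2\big)^{1/2}\big(\|d^\circ\|_2^2/2\big)^{1/2}=\|q\|_2\|d^\circ\|_2.$$

For the second term, write a monotone $h:\mathbb R\to[0,B]$ as $\int_0^B\mathbf 1\{h>s\}\,ds$. This shows that $|\sum_j\sigma_jq_jh(X_j)|$ is at most $B$ times the largest absolute prefix or suffix sum of $(\sigma_jq_j)$, with indices sorted by $X_j$. By Doob's $L^2$ inequality, this maximum has expectation at most $\sqrt8\|q\|_2\le3\|q\|_2$. The same holds with $Y_j$ in place of $X_j$. The second term is thus at most $12B\|q\|_2$.

We conclude that $\|q\|_2\le\|d^\circ\|_2+12B$. Taking $L^2$ norms over the data and dividing by $\sqrt{n+1}$ gives

$$\big(\mathbb ER(\tilde f,\tilde g)\big)^{1/2}\le\sqrt{R^\circ}+12B/\sqrt{n+1}.\qquad∎$$

## B. Proof of Theorem 2

The main step is the construction of an alternative arm.

**Lemma 4.** *For every arm $P$ and $0<|\lambda|\le1$, there is a law $Q$ with marginals $\mathcal N(p+\lambda,1)$ and $\nu$ such that*

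$$\operatorname{KL}(P\|Q)\le\frac{4\lambda^2}{\underline V(|\lambda|)}\le2|\lambda|.$$

Truncate the algorithm after $\lfloor t\rfloor$ pulls, and let $N_j$ count the pulls of arm $j$. Let $A$ be the event that it has stopped and returned $i^*$. For any alternative instance $(Q_j)$, the chain rule and data processing give the standard inequality (see Kaufmann et al. 2016, Lemma 1)

$$\sum_j\mathbb E_P[N_j]\operatorname{KL}(P_j\|Q_j)\ge\Pr\nolimits_P(A)\log\frac1{\Pr_Q(A)}-\log2. \tag{6}$$

We have $\Pr_P(A)\ge1/2-\delta\ge0.45$. If the alternative has a different best arm, then $\Pr_Q(A)\le\delta$. The right side of (6) is then at least $\frac15\log(1/\delta)$.

For $i\ne i^*$, change only arm $i$, using Lemma 4 with $\lambda$ slightly larger than $\Delta_i$. For $i=i^*$, take $\lambda$ slightly smaller than $-\Delta_i$. In both cases the means stay in $(0,1)$. If the second change creates a tie for the best arm, also raise one tied arm by $\lambda'>0$. This adds at most $2t\lambda'$ to the left side of (6), and we let $\lambda'\to0$.

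Since $\underline V_i$ is nondecreasing, letting $|\lambda|\downarrow\Delta_i$ gives

$$\mathbb E_P[N_i]\ge\frac{\underline V_i(\Delta_i)}{20\Delta_i^2}\log\frac1\delta.$$

Summing and using $\sum_iN_i\le t$ proves the bound. Markov's inequality with $t=2\mathbb ET$ gives the statement about $\mathbb ET$. The last statement is Proposition 1(d). ∎

### B.1. Proof of Lemma 4

Let $\Pi_B$ denote clipping to $[0,B]$. We use the following fixed point.

**Lemma 5.** *For every $\lambda\in\mathbb R$ and $B>0$, there is a pair of range $B$ satisfying, almost surely,*

$$g(Y)=\mathbb E[f(X)\mid Y],\qquad f(X)=\Pi_B\big(\mathbb E[g(Y)\mid X]+\lambda Z\big). \tag{7}$$

*Put $u=f(X)-g(Y)$ and $\xi=\lambda Z-\mathbb E[u\mid X]$. Then $f(X)=B$ on $\{\xi>0\}$ and $f(X)=0$ on $\{\xi<0\}$. The pair minimizes $R-2\lambda S$ among all pairs of range $B$. If $\lambda\ge0$ and the arm is monotone without reflecting $Y$, then $f$ and $g$ can be taken nondecreasing.*

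Apply Lemma 5 with $B=1/2$, so that $|u|\le1/2$ and $\mathbb E[u\mid Y]=0$. Define

$$a=\mathbb E[u\mid X],\qquad L=e^{\lambda Z-\lambda^2/2},\qquad H=(1+u)\min\Big\{1,\frac L{1+a}\Big\}.$$

Here $L$ is the density of $\mathcal N(p+\lambda,1)$ with respect to $\mathcal N(p,1)$.

**Marginals.** We have $\mathbb E[H\mid X]\le L$ and $\mathbb E[H\mid Y]\le1$. The marginals of the measure $H\,dP$ are therefore dominated by $\mathcal N(p+\lambda,1)$ and $\nu$. The two deficits are nonnegative measures $\alpha,\beta$ of the same mass $m$. The law

$$Q=H\,dP+\frac{\alpha\otimes\beta}m$$

has the required marginals. The last term is omitted if $m=0$.

**Divergence.** Since $Q\ge H\,dP$ and $H>0$, we have $\operatorname{KL}(P\|Q)\le-\mathbb E\log H$. We use $-\log(1+u)\le-u+u^2$ for $|u|\le1/2$, together with

$$\big(\log(1+a)-\log L\big)_+\le(a-\lambda Z+\lambda^2/2)_+\le\xi_-+\lambda^2/2.$$

Because $\mathbb Eu=0$, these give $\operatorname{KL}(P\|Q)\le R+\mathbb E\xi_-+\lambda^2/2$.

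Next, $\mathbb E\xi=0$ and $\mathbb E[ug(Y)]=0$. By Lemma 5,

$$\tfrac12\mathbb E\xi_-=\tfrac12\mathbb E\xi_+=\mathbb E[\xi f(X)]=\lambda S(f)-R.$$

With $s=|S(f)|$ and $\Delta=|\lambda|$, it follows that

$$\operatorname{KL}(P\|Q)\le2\Delta s-R+\Delta^2/2.$$

If $s>0$, one of the pairs $(f,g)/s$ and $(\frac12-f,\frac12-g)/s$ has unit slope. It has range $1/(2s)$ and residual $R/s^2$. Hence $\underline V(\Delta)s^2\le R+\Delta s/2$, which also holds when $s=0$. Therefore

$$\operatorname{KL}(P\|Q)\le\frac52\Delta s-\underline V(\Delta)s^2+\frac{\Delta^2}2\le\frac{25\Delta^2}{16\,\underline V(\Delta)}+\frac{\Delta^2}2.$$

Proposition 1(a) gives $2\Delta\le\underline V(\Delta)\le4.1$, and both inequalities of the lemma follow. ∎

### B.2. Proof of Lemma 5

Start from $f_0=0$ and iterate

$$g_k(Y)=\mathbb E[f_k(X)\mid Y],\qquad f_{k+1}(X)=\Pi_B\big(\mathbb E[g_k(Y)\mid X]+\lambda Z\big).$$

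Both steps preserve order, and $f_1\ge f_0$. The two sequences therefore increase almost surely. By bounded convergence, their pointwise upper limits satisfy (7). In the monotone case with $\lambda\ge0$, every iterate can be chosen nondecreasing, and then so are the upper limits.

The argument of $\Pi_B$ in (7) equals $f(X)+\xi$, which gives the two statements about the sign of $\xi$.

For any other pair $(f',g')$ of range $B$, convexity of the square and $\mathbb E[u\mid Y]=0$ give

$$\big[R(f',g')-2\lambda S(f')\big]-\big[R(f,g)-2\lambda S(f)\big]\ge-2\,\mathbb E\big[\xi\,(f'(X)-f(X))\big]\ge0.\qquad∎$$

## C. Omitted Proofs

### C.1. Proof of Proposition 1

**(a)** Every pair of range $B$ has $S(f)\le B\,\mathbb EZ_+=B/\sqrt{2\pi}$. So $S(f)\ge1$ forces $B\ge\sqrt{2\pi}$. For the upper bound, take $f=\sqrt{2\pi}\,\mathbf 1\{x>p\}$ and the constant $g=\sqrt{2\pi}/2$.

The limit $\underline V(0+)$ is the infimum of $R$ over all pairs with $S\ge1$. Hence we also have

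$$\underline V(\Delta)\ge\underline V(0+)+\sqrt{2\pi}\,\Delta. \tag{8}$$

**(b)** Let $W$ be the standardized proxy, and let $a=\Pr(|Z|\le2)>0.954$. Take $f(X)=\Pi_4(2+Z)/a$ and $g(Y)=\Pi_4(2+\rho W)/a$. This pair is monotone, has range $4/a\le4.2$, and has $S(f)=1$. Clipping is 1-Lipschitz, so $R\le(1-\rho^2)/a^2\le1.1(1-\rho^2)$.

In the Gaussian case, $\operatorname{Cov}(X_0,X_k)=\rho^{2k}$. Part (c) and (8) then give the lower bound.

**(c)** This is the usual variational formula for a reversible chain (cf. Kipnis and Varadhan 1986). The operator $Gf(X)=\mathbb E[\mathbb E[f(X)\mid Y]\mid X]$ is a positive self-adjoint contraction on $L^2(\mathcal N(p,1))$. With $z(x)=x-p$, we have

$$\min_gR(f,g)=\langle f,(1-G)f\rangle,\qquad S(f)=\langle f,z\rangle.$$

Both expressions are unchanged by adding constants to $f$, and bounded functions are dense in $L^2$. Hence

$$\underline V(0+)=\inf_{\langle f,z\rangle\ne0}\frac{\langle f,(1-G)f\rangle}{\langle f,z\rangle^2}.$$

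Let $\mu$ be the spectral measure of $G$ at $z$. Then

$$\tau:=\int\frac{d\mu(x)}{1-x}=\sum_{k\ge0}\langle z,G^kz\rangle=\sum_{k\ge0}\operatorname{Cov}(X_0,X_k).$$

If $\tau<\infty$, Cauchy–Schwarz gives $\langle f,z\rangle^2\le\tau\langle f,(1-G)f\rangle$. Thus $\underline V(0+)\ge1/\tau$ in all cases. Conversely, $f_s=(1+s-G)^{-1}z$ satisfies $\langle f_s,(1-G)f_s\rangle\le\langle f_s,z\rangle$, and $\langle f_s,z\rangle\uparrow\tau$ as $s\downarrow0$. Thus $\underline V(0+)\le1/\tau$.

**(d)** Reflect $Y$ if necessary. Let $(f_0,g_0)$ be any pair of range $B$ with $S(f_0)\ge1$, and let $R_0$ be its residual. Let $\mathcal M$ be the convex set of pairs of range $B$ whose two components are nondecreasing. The function

$$m(s)=\inf\{R(f,g):(f,g)\in\mathcal M,\ S(f)\ge s\}$$

is convex and nondecreasing. It is finite for $s\le1$, because $B\ge\sqrt{2\pi}$ and a threshold at $p$ is then feasible.

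Fix $s\in(0,1)$ and a subgradient $2\lambda\ge0$ of $m$ at $s$. Let $(f,g)\in\mathcal M$ be the pair from Lemma 5. Then

$$m(s)-2\lambda s\le R(f,g)-2\lambda S(f)\le R_0-2\lambda,$$

so $m(s)\le R_0$. Dividing pairs by $s$ gives $V(\Delta)\le R_0/s^2+\Delta B/s$. Let $s\uparrow1$, and take the infimum over $(f_0,g_0)$ and $B$. ∎

### C.2. Proof of Proposition 2

Take means $1/2$ and $1/2-\Delta$, and put $t=\lfloor\log(1/\delta)/(20\Delta^2)\rfloor$. If the proxies are independent of the rewards, then $\underline V_i\ge1$ by Proposition 1(c). Theorem 2 gives $\Pr(T\le t)<1/2$ on this independent instance.

Split $[0,1]$ into an even number $m$ of equal cells, and choose a permutation $\pi_i$ of the cells for each arm. When $\Phi(Z)$ lies in cell $k$, draw $Y$ uniformly from cell $\pi_i(k)$. Then $Y$ is uniform and determines $\mathbf 1\{Z>0\}$. Hence $\underline V_i(\Delta)=\sqrt{2\pi}\,\Delta$.

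Now draw the permutations independently and uniformly, and consider the first $t$ observations of one arm. Given that the rewards occupy distinct cells, the proxies are independent of the rewards and are distributed as independent uniforms conditioned to occupy distinct cells. Each collision probability is at most $t^2/(2m)$. The first $t$ observations of both arms are therefore within total variation $2t^2/m$ of those of the independent instance. For large $m$, some choice of permutations has $\Pr(T\le t)<1/2$. ∎

### C.3. Proof of Proposition 3

Take two jointly Gaussian arms with means $1/2$ and $1/2-\Delta$, standard normal proxies, and $1-\rho_i^2=\Delta^2$. For fixed $\delta$ and $\kappa$, Theorem 1 of Ma et al. (2026) states that on Gaussian instances `PROBE` is correct with probability at least $1-\delta$. It also states that, with probability at least $1-\delta$, it stops within

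$$O\Big(\Big(\frac{1-\rho^2}{\Delta^2}+\log\frac1\Delta\Big)\log\log\frac1\Delta\Big)$$

pulls. It therefore returns arm 1 within $t=O(\log^2(1/\Delta))$ pulls with probability at least $1-2\delta$.

Replace arm 2 by the law from Lemma 4 with $\lambda=2\Delta$. All marginals remain Gaussian, and arm 2 is now best. The divergence between the two laws of the first $t$ pulls is at most $4t\Delta$. By Pinsker's inequality, `PROBE` still returns arm 1 with probability at least $1-2\delta-\sqrt{2t\Delta}$. Let $\Delta\to0$. ∎

### C.4. Proof of Proposition 4

The pair $f=\sqrt{2\pi}\,\mathbf 1\{x>p\}$, $g=\sqrt{2\pi}\,\mathbf 1\{y>1/2\}$ has unit slope and residual $2\pi\eta$. This proves the upper bound.

For $k\ge1$, we have $\operatorname{Cov}(X_0,X_k)=\frac2\pi(1-2\eta)^{2k}$. The sum in Proposition 1(c) is therefore at most $1/(4\eta(1-\eta))$. Hence $\underline V(0+)\ge2\eta$, and (8) proves the lower bound. ∎

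### C.5. Proof of Proposition 5

We regard $f$ as a function of $Z$. Put $\gamma=\sigma^{-2}>2$, $a=\Delta^{1/(\gamma-1)}$ and $x=\sqrt{2\log(1/a)}$. Then

$$\phi(x)=\frac a{\sqrt{2\pi}},\qquad \frac\Delta a=a^{\gamma-2},\qquad \frac{a^{\gamma-2}}{\Delta^2}=\Delta^{-1/(1-\sigma^2)}.$$

**Upper bound.** Take $f=g=\mathbf 1\{\,\cdot>x\}/\phi(x)$, which has unit slope. The values $f(Z)$ and $g(Y)$ differ only if $\sigma Z'>x$, an event of probability at most $a^\gamma$. Thus $V(\Delta)\le(2\pi+\sqrt{2\pi})a^{\gamma-2}$.

**Lower bound.** Take any pair of range $B$ with $S(f)\ge1$. All double integrals below are over $y>0>z$. Restricting $R$ to the events $\{Z>0>Z'\}$ and $\{Z'>0>Z\}$ gives

$$R\ge\iint\Big[(f(y)-g(y))^2\phi(y)+(f(z)-g(y))^2\frac{\phi(y/\sigma)}\sigma\Big]\phi(z)\,dy\,dz.$$

Both weights inside the bracket are at least $\phi(y/\sigma)$. Hence

$$R\ge\frac12\iint(f(y)-f(z))^2\phi(y/\sigma)\phi(z)\,dy\,dz.$$

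The slope can be written as

$$S(f)=\sqrt{2\pi}\iint(f(y)-f(z))\,y|z|\,\phi(y)\phi(z)\,dy\,dz.$$

The region $y>x$ contributes at most $B\phi(x)\le Ba$. By Cauchy–Schwarz, the region $y\le x$ contributes at most

$$\sqrt{2\pi}\,\sqrt{2R}\,\Big(\frac12\int_0^x\frac{y^2\phi(y)^2}{\phi(y/\sigma)}\,dy\Big)^{1/2}\le\sqrt{Rx^3a^{2-\gamma}}.$$

One of the two contributions is at least $1/2$. So either $B\ge1/(2a)$ or $R\ge a^{\gamma-2}/(4x^3)$. For $x\ge1$, this gives $\underline V(\Delta)\ge a^{\gamma-2}/(4x^3)$. Since $x=O(\sqrt{\log(1/\Delta)})$, the two bounds have the same exponent. ∎
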